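# When Do Stable Observations Have Stable Sources? A Sharp Threshold for Heavy-Tailed Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed quantities are often measured only through linear mixtures, one mixture at a time. The linear characteristic model of Bickson and Guestrin recovers the laws of independent sources $X_j$ from the marginal laws of $Y=AX$. It relies on the premise that $\alpha$-stable observations have $\alpha$-stable sources. For $\alpha=2$ this is Cramér's theorem. We ask when it holds for $\alpha<2$.

We give a necessary and sufficient condition for every matrix. For a generic square matrix, suitably normalized, the premise is true if $\rho(|I-A|^\alpha)<1$ and false if $\rho(|I-A|^\alpha)>1$. Thus a condition introduced to make the Stable-Jacobi algorithm converge is the threshold beyond which no algorithm can succeed.

The exponent $\alpha_*$ at which this spectral radius equals one also governs sources that are not stable. Sources with tails $O(x^{-p})$ and zero-free characteristic functions are identifiable for $p>\alpha_*$ and not for $p<\alpha_*$. For tail exponent $\alpha\in(\alpha_*,2)$, the minimax error in estimating their characteristic functions from $N$ samples is $N^{-\min\{1/2,\,1-\alpha_*/\alpha\}+o(1)}$.

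## 1 Introduction

A monitor in a communication network sees a weighted sum of flows, and these flows tend to be heavy-tailed. When each monitor keeps only a summary of its own traffic, the analyst knows the law of each sum but not their joint law. The task is to infer the law of each flow.

Bickson and Guestrin [1] treat this task for stable distributions. From the stable parameters of the observations $Y_i=\sum_jA_{ij}X_j$ they compute stable parameters for the sources, either by matrix inversion or by an iteration called Stable-Jacobi. For $A=I-R$ with unit diagonal, they show that the iteration converges if $\rho(|R|^\alpha)<1$ and $\rho(R)<1$. Here $\rho$ is the spectral radius and $|R|^\alpha$ is taken entrywise.

Both methods need the sources to be stable, which Section 4.2 of [1] infers from linearity. That inference is valid when $A$ is invertible and the vector $Y$ is jointly stable. Stable marginals, however, are not enough. For small $\epsilon>0$ there are independent variables with characteristic functions (cfs)
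$$\varphi_1(t)=e^{-|t|+\mathrm i\epsilon t|t|},\qquad \varphi_2(t)=\varphi_3(t)=e^{-|t|-\mathrm i\epsilon t|t|}$$
(Lemma 7.2). None of them is stable. Since $5^2=3^2+4^2$, the observations
$$Y_1=5X_1+3X_2+4X_3,\qquad Y_2=X_1+X_2,\qquad Y_3=X_1+X_3 \tag{1}$$
are nevertheless exactly Cauchy. The matrix is invertible and its graph is a tree. Matrix inversion returns three standard Cauchy sources.

In this work we determine when this can happen. Our contributions are the following.

- We characterize all matrices for which $\alpha$-stable marginals force $\alpha$-stable sources (Theorem 4.1).
- For generic square matrices, we show that the threshold is the first Stable-Jacobi condition (Theorem 4.2). Large random square matrices fail for every $\alpha<2$, and one extra observation repairs this (Theorem 4.3).
- We show that the same threshold decides identifiability of general heavy-tailed sources (Theorem 4.4).
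- We give an estimator for such sources and a lower bound with the same exponent (Theorem 4.5). A second transition appears at $\rho(|R|^{\alpha/2})=1$.

### 1.1 Related work

There are three closely related lines of work: characterization theorems, inverse problems for linear filters, and network tomography.

By Cramér's theorem [5], independent summands of a Gaussian variable are Gaussian. It is classical that the other stable laws have non-stable factors [10]. Linnik studied identically distributed linear forms in i.i.d. variables through the zeros of an exponential polynomial [8, Chapter 2]. We borrow two of his devices: the Laplace transform in $\log t$, and the construction of cfs by perturbing a stable exponent.

Jacobsen, Mikosch, Rosiński and Samorodnitsky [7] ask when a regularly varying sum $\sum_ja_jZ_j$, with $a_j>0$ and $Z_j$ i.i.d., has regularly varying inputs. Their criterion is that $\sum_j a_j^z$ has no zero on the line $\operatorname{Re}z=\alpha$. They also give partial answers for exactly stable outputs, and [6] treats regularly varying i.i.d. vectors. Condition (a) of Theorem 4.1 is the matrix form of their criterion, and we use their Fourier argument for it. In our problem this condition is not sufficient. The threshold comes from the phases of the cfs, which bring in a whole half-plane.

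Chen and Cao [4] identify independent sources from one-dimensional projections by comparing cumulants. This needs moments of all orders and a rank condition for each order. Theorem 4.4 finds how many moments are really needed. Belomestny [2] recovers one law from that of $X+aX'$, with $X'$ an independent copy of $X$, by an infinite product of cfs, and obtains the rate $N^{-1/2}$ at a fixed frequency. Our estimator replaces his product by a product over walks, in the spirit of [11]. The branching of these walks causes the slower rates.

Finally, the link to a spectral radius was suggested by the theorem of Camion and Hoffman [3], which relates nonsingularity under all choices of phases to diagonal dominance. Locating zeros of exponential polynomials by Kronecker's theorem is a standard method [12].

## 2 Stable distribution

For $0<\alpha<2$ and $t>0$, put $\omega(t)=t^\alpha$ if $\alpha\ne1$, and $\omega(t)=t\log t$ if $\alpha=1$.

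**Definition 2.1.** A random variable is *$\alpha$-stable* if its cf has the form
$$\varphi(t)=\exp\big(-ct^\alpha+\mathrm i b\,\omega(t)+\mathrm i dt\big),\qquad t>0,$$
with $c\ge0$ and $b,d\in\mathbb R$.

Such a cf satisfies $\varphi(t)^k=\varphi(k^{1/\alpha}t)e^{\mathrm i d_kt}$ for suitable $d_k$. So this is the usual family $\mathcal S(\alpha,\beta,\gamma,\delta)$, together with the constants.

**Definition 2.2.** For $p>0$, write $X\in\mathcal T_p(L)$ if $P(|X|>x)\le Lx^{-p}$ for all $x>0$. Write $X\in\mathcal T_p$ if this holds for some $L$.

**Proposition 2.3** [13]. *Every $\alpha$-stable variable is in $\mathcal T_\alpha$. If $\gamma>0$ and $|\beta|<1$, its density lies between two positive multiples of $(1+|x|)^{-1-\alpha}$.*

## 3 Linear models and their critical exponent

Let $A$ be a real $m\times n$ matrix and $Y=AX$. The sources $X_1,\dots,X_n$ are always independent. Write $\varphi_j$ and $\Phi_i$ for the cfs of $X_j$ and $Y_i$. On an interval around $0$ where they have no zeros, let $\psi_j$ and $\Psi_i$ be their continuous logarithms vanishing at $0$. Then
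$$\Phi_i(t)=\prod_j\varphi_j(A_{ij}t),\qquad \Psi_i(t)=\sum_j\psi_j(A_{ij}t). \tag{2}$$

**Definition 3.1 (Rigidity).** $A$ is *$\alpha$-rigid* if, whenever each $Y_i$ is $\alpha$-stable, each $X_j$ is $\alpha$-stable.

We extend the matrices inverted in [1] to complex exponents. With entrywise operations and $0^z=0$, let
$$M_+(z)=|A|^z,\qquad M_-(z)=\operatorname{sign}(A)\odot|A|^z .$$

Now let $A=I-R$ be square with unit diagonal. Its graph has an edge $i\to j$ when $R_{ij}\neq0$. A walk $w$ has length $|w|\ge0$ and last vertex $e(w)$. Its weight $R_w$ is the product of the entries of $R$ along it, and we put $A_w=(-1)^{|w|}R_w$. Cycles are simple and directed, and include those of length two.

**Definition 3.2.** $A$ is *normalized* if it is square with unit diagonal and $|R_\Gamma|<1$ for every cycle $\Gamma$. Its *critical exponent* is
$$\alpha_*=\inf\{s>0:\rho(|R|^s)<1\}.$$
A normalized matrix is *generic* if there are no integers $k_\Gamma$ with $\prod_\Gamma R_\Gamma^{k_\Gamma}=-1$.

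Both requirements are mild. Suppose one term in the expansion of a determinant is strictly largest in modulus. Permuting the rows to put it on the diagonal, and then rescaling the rows, gives a normalized matrix. These operations do not change the information in the marginals.

Each product $\prod R_\Gamma^{k_\Gamma}$ is a Laurent monomial in the entries of $R$ with coefficient $+1$. Hence almost every normalized matrix with a given zero pattern is generic, and so is almost every symmetric one. Every normalized matrix with positive cycle weights is generic as well.

**Proposition 3.3.** *Let $A$ be normalized.*

*(a) The weights $R_w$ are bounded and $\alpha_*<\infty$. For $s>\alpha_*$ we have $\rho(|R|^s)<1$ and $\sum_w|R_w|^s<\infty$. If $\alpha_*>0$, then $\rho(|R|^{\alpha_*})=1$, and $\rho(|R|^s)>1$ for $0<s<\alpha_*$.*

*(b) $M_+(z)$ and $M_-(z)$ are invertible for $\operatorname{Re}z>\alpha_*$.*

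*(c) If $A$ is generic and $\alpha_*>0$, then $\det M_-$ has non-real zeros with real parts arbitrarily close to $\alpha_*$.*

All proofs are given in the supplementary material.

## 4 Main result: exact and approximate inference from marginals

### 4.1 Exact inference for stable observations

The first theorem makes no assumption on the matrix.

**Theorem 4.1.** *Let $0<\alpha<2$. A real $m\times n$ matrix $A$ is $\alpha$-rigid if and only if both of the following hold:*

*(a) $M_+(z)$ has rank $n$ for every $z\ne\alpha$ with $\operatorname{Re}z=\alpha$;*

*(b) $M_-(z)$ has rank $n$ for every $z\ne\alpha$ with $\operatorname{Re}z\ge\alpha$.*

Condition (a) controls the moduli of the $\varphi_j$ and condition (b) controls their phases. They differ because a factor of a stable law has $-\log|\varphi(t)|\le C|t|^\alpha$, while its phase can grow like any higher power of $t$.

For generic matrices the criterion reduces to one spectral radius.

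**Theorem 4.2.** *Let $A$ be normalized and $0<\alpha<2$.*

*(a) If $\rho(|R|^\alpha)<1$, then $A$ is $\alpha$-rigid.*

*(b) If $\rho(|R|^\alpha)>1$ and $A$ is generic, then $A$ is not $\alpha$-rigid. In fact, for any sources $X_j\sim\mathcal S(\alpha,\beta_j,\gamma_j,\delta_j)$ with $\gamma_j>0$ and $|\beta_j|<1$, there are other sources, not all stable, that give every $Y_i$ the same law.*

At equality both outcomes occur, and genericity cannot be dropped from (b). See Section 7.8.

**Theorem 4.3.** *Let $A$ have i.i.d. standard Gaussian entries.*

*(a) If $A$ is $n\times n$, then with probability tending to one as $n\to\infty$, it is not $\alpha$-rigid for any $\alpha\in(0,2)$.*

*(b) If $A$ is $(n+1)\times n$, then almost surely it is $\alpha$-rigid for every $\alpha\in(0,2)$.*

### 4.2 Exact inference for general heavy tails

We now drop stability altogether. The tail exponent may be any positive number.

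**Theorem 4.4.** *Let $A$ be normalized and $p>0$. Consider the class of sources in $\mathcal T_p$ whose cfs have no real zeros.*

*(a) Suppose $p>\alpha_*$ and the matrices $(A_{ij}^k)_{i,j}$ are invertible for the integers $1\le k\le\alpha_*$. Then, within this class, the marginals of $Y$ determine the law of every source.*

*(b) Suppose $p<\alpha_*$ and $A$ is generic. Then two source vectors in this class have different laws and give the same marginals.*

The finitely many invertibility conditions in (a) hold for almost every matrix.

### 4.3 Approximate inference from samples

Suppose we have $N$ i.i.d. copies of each $Y_i$, and the $n$ samples are independent of one another. Let $\hat\Phi_i$ be the empirical cfs. Let $\mathcal P_\alpha(L)$ be the class of source vectors with
$$X_j\in\mathcal T_\alpha(L),\qquad |\varphi_j(t)|\ge e^{-L(1+t^2)}\quad\text{for all } j,t.$$
Any infinitely divisible sources in $\mathcal T_\alpha$ belong to this class for large $L$. For $T>0$, the minimax risk is
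$$\mathcal R_N=\inf_{\hat\varphi}\ \sup_{\mathcal P_\alpha(L)}\ \max_j\sup_{|t|\le T}E|\hat\varphi_j(t)-\varphi_j(t)| .$$

Solving the $j$th equation of (2) for $\varphi_j$ and substituting repeatedly gives a product over walks. Algorithm 1 stops each walk when its frequency becomes too low to resolve from the data. It then replaces the remaining log-cf by a linear function.

> **Algorithm 1: Walk-Product, for estimating $\varphi_j(t)$.**
>
> 1. Put $\eta=N^{-1/\alpha}$. Let $W$ be the set of walks from $j$ all of whose prefixes $w$, including the walk itself, satisfy $|A_wt|>\eta$. Let $B$ be the set of walks from $j$ that are not in $W$ but whose proper prefixes all are.
> 2. Put $\hat\mu=\eta^{-1}A^{-1}\big(\hat\Phi_i(\eta)-1\big)_{i\le n}$.
> 3. Compute
> $$\prod_{w\in W}\hat\Phi_{e(w)}(A_wt)^{(-1)^{|w|}}\cdot\exp\Big(t\sum_{w\in B}R_w\,\hat\mu_{e(w)}\Big).$$
> Output the nearest point of the closed unit disc, or $0$ if a denominator vanishes.

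**Theorem 4.5.** *Let $A$ be normalized and invertible. Fix $0<\alpha<2$ and $L,T>0$, and put*
$$r=\begin{cases}1/2,&\alpha\ge2\alpha_*,\\ 1-\alpha_*/\alpha,&\alpha_*<\alpha<2\alpha_*,\\ 0,&\alpha\le\alpha_*.\end{cases}$$

*(a) The worst-case risk of Algorithm 1 is at most $N^{-r+o(1)}$. It is $O(N^{-1/2})$ if $\alpha>2\alpha_*$.*

*(b) We always have $\mathcal R_N\ge cN^{-1/2}$ for some $c>0$. If $A$ is generic, then $\mathcal R_N=N^{-r+o(1)}$.*

With joint samples of $Y$, one could compute $X=A^{-1}Y$ and obtain the rate $N^{-1/2}$ for every invertible $A$. The gap between $r$ and $1/2$ is therefore the cost of observing the marginals separately.

## 5 Application: network flow monitoring

For a routing matrix with entries $0$ and $1$ we have $M_\pm(z)=A$. Such a matrix is $\alpha$-rigid exactly when it has full column rank.

Weighted networks behave differently. Suppose each node of a $d$-regular graph measures its own flow plus a fraction $a\in(0,1)$ of each neighbor's flow. The cycle weights are powers of $-a$, so the matrix is normalized and generic. Since $\rho(|R|^s)=da^s$,
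$$\alpha_*=\frac{\log d}{\log(1/a)} .$$
Take the tail exponent $\alpha=1/2$, which was fitted to PlanetLab traffic in [1]. Our theorems give three regimes.

| Coupling | Stable marginals force stable sources | Minimax risk |
|---|---|---|
| $a<d^{-4}$ | yes | of order $N^{-1/2}$ |
| $d^{-4}<a<d^{-2}$ | yes | $N^{-(1-2\alpha_*)+o(1)}$ |
| $a>d^{-2}$ | no | bounded away from $0$ |

The matrix $A$ is strictly diagonally dominant for all $a<1/d$. Inference from marginals can therefore be impossible even when $A$ is very well conditioned. Note that the sources used in our negative results take both signs.

## 6 Conclusion and future work

We have determined when stable observations of a linear model have stable sources. For generic square matrices, the single function $s\mapsto\rho(|R|^s)$ governs this question, the identifiability of general heavy-tailed sources, and the exponent of the optimal estimation rate.

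We have not settled the case $p=\alpha_*$ of Theorem 4.4, or the factor $N^{o(1)}$ in Theorem 4.5. It would also be interesting to know how the threshold changes when the sources are known to be nonnegative.

## 7 Supplementary material

Positive constants $c,C$ may change from line to line. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. We use the following classical results.

- **Lindelöf** [9]. If a quotient of two entire functions of exponential type is entire, it has exponential type.
- **Paley–Wiener** [9]. If the Fourier transform of an $L^2$ function extends to an entire function of exponential type, the function vanishes a.e. outside a bounded interval.
- **Kronecker.** Take finitely many reals $\lambda_l$ and unimodular numbers $\xi_l$. Suppose $\prod\xi_l^{k_l}=1$ for every integer relation $\sum k_l\lambda_l=0$. Then there are $\tau_\nu\to\infty$ with $e^{\mathrm i\tau_\nu\lambda_l}\to\xi_l$ for all $l$.
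- **Two-point bound** [14, Chapter 2]. If two laws of the data have Kullback–Leibler divergence at most $K$ and parameters $\theta_0,\theta_1$, then any estimator has expected error at least $c(K)|\theta_0-\theta_1|$ under one of them.

### 7.1 Two lemmas

**Lemma 7.1.** *Let $0<\alpha<2$ and $X\in\mathcal T_\alpha(L)$. There are $C,t_1>0$, depending only on $\alpha$ and $L$, such that*
$$|1-\varphi(t)|^2\le C|t|^\alpha,\qquad 1-|\varphi(t)|^2\le C|t|^\alpha\qquad(t\in\mathbb R),$$
$$|\psi(\lambda t)-\lambda\psi(t)|\le C|t|^\alpha\qquad(|t|\le t_1,\ -1\le\lambda\le1).$$

*Proof.* We have
$$E\min(1,t^2X^2)=\int_0^1P(|tX|>\sqrt u)\,du\le C|t|^\alpha.$$
The first two quantities are at most $E|1-e^{\mathrm itX}|^2\le4E\min(1,t^2X^2)$. It follows that $\psi(t)=\varphi(t)-1+O(|t|^\alpha)$ for small $t$. For the last bound, put $y=tX$ and take expectations in
$$|e^{\mathrm i\lambda y}-1-\lambda(e^{\mathrm iy}-1)|\le4\min(1,y^2).\qquad\square$$

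Call a zero-free cf $\varphi_0$ a *$p$-base* if it has the following two properties.

- It has a density $f_0$ between two positive multiples of $(1+|x|)^{-1-p}$.
- It is smooth on $(0,\infty)$, and each $t^l\varphi_0^{(l)}(t)$, $l\ge0$, is bounded and decays faster than every power of $t$.

By Proposition 2.3 and direct differentiation, every $\alpha$-stable cf with $\gamma>0$ and $|\beta|<1$ is an $\alpha$-base.

A $p$-base exists for every $p>0$. The Student density proportional to $(1+x^2)^{-(1+p)/2}$ is a Gaussian mixture with cf
$$\varphi_0(t)=C\int_0^\infty s^{p/2-1}e^{-s-t^2/(4s)}\,ds>0 .$$
We have $|t^l\partial_t^le^{-t^2/(4s)}|\le C_le^{-t^2/(8s)}$ and $s/2+t^2/(8s)\ge t/2$. Hence $|t^l\varphi_0^{(l)}(t)|\le C_le^{-t/2}$.

**Lemma 7.2.** *Let $\varphi_0$ be a $p$-base, $p'\ge p$ and $k=\lfloor p\rfloor+2$. Let $q$ be smooth away from $0$, with $q(0)=0$, $q(-t)=\overline{q(t)}$ and*
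$$|t^lq^{(l)}(t)|\le\epsilon\,(t^p+t^{p'})\qquad(t>0,\ 0\le l\le k).$$
*Assume either that $q$ is purely imaginary, or that $\varphi_0=e^{-|t|^p}$ and $p'=p$. If $\epsilon\le\epsilon_0(\varphi_0,p')$, then $\varphi_0e^q$ is the cf of a density between $f_0/2$ and $3f_0/2$.*

*Proof.* Take $\epsilon\le1/4$ and put $H=\varphi_0(e^q-1)$. In the first case $|e^q|=1$, and in the second $|e^q|\le e^{|t|^p/2}$. In both cases, $|t^l\varphi_0^{(l)}|\max(1,|e^q|)$ is bounded and decays faster than every power.

We have $|e^q-1|\le|q|\max(1,|e^q|)$. Every term in a derivative of $e^q$ contains a derivative of $q$ as a factor. The product rule therefore gives
$$|H^{(l)}(t)|\le C\epsilon\,|t|^{p-l}(1+|t|)^{-p-2}\qquad(t\ne0,\ 0\le l\le k).$$
So the inverse Fourier transform $\check H$ is bounded by $C\epsilon$. It is real because $H(-t)=\overline{H(t)}$.

For $|x|\ge1$, split $H(t)$ into $H(t)(1-\chi(xt))$ and $H(t)\chi(xt)$. Bound the first part directly, and integrate the second by parts $k$ times. Since $k>p+1$,
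$$|\check H(x)|\le C\epsilon\int_0^{2/|x|}t^p\,dt+C\epsilon|x|^{-k}\int_{1/|x|}^\infty t^{p-k}\,dt\le C\epsilon|x|^{-1-p}.$$
Thus $|\check H|\le f_0/2$ for small $\epsilon$. By Fourier inversion, $f_0+\check H$ has transform $\varphi_0e^q$, and in particular has integral $1$. $\square$

We apply the lemma to perturbations that the marginals cannot detect. Suppose $M_\pm(z)v=0$, where $z=\sigma+\mathrm i\tau$, $\sigma>0$, and some coordinate of $v\in\mathbb C^n$ equals $1$. According to the sign, put
$$q_j^+(t)=\epsilon\operatorname{Re}(v_j|t|^z),\qquad q_j^-(t)=\mathrm i\epsilon\operatorname{sign}(t)\operatorname{Re}(v_j|t|^z). \tag{3}$$
Then $\sum_jq^\pm_j(A_{ij}t)=0$ for all $i$ and $t$. So multiplying each $\varphi_j$ by $e^{q_j^\pm}$ leaves every $\Phi_i$ unchanged. For small $\epsilon$, the lemma applies to $q_j^-$ with any $p$-base such that $p\le\sigma$. It applies to $q_j^+$ with the base $e^{-|t|^\sigma}$ if $\sigma<2$.

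### 7.2 Proof of Proposition 3.3

(a) Choose $\kappa\in(0,1)$ with $|R_\Gamma|\le\kappa^{|\Gamma|}$ for all cycles. Every walk decomposes into cycles and one simple path, so $|R_w|\le C\kappa^{|w|}$.

The entries of the $l$th matrix power of $|R|^s$ sum to $\sum_{|w|=l}|R_w|^s$. The spectral radius formula then gives
$$\rho(|R|^{s+h})\le\kappa^h\rho(|R|^s)\qquad(s,h>0).$$
Together with continuity in $s$, this proves (a).

(b) The entrywise modulus of $M_\pm(z)-I$ is $|R|^{\operatorname{Re}z}$. Hence $\rho(M_\pm(z)-I)\le\rho(|R|^{\operatorname{Re}z})<1$.

(c) Expand over families $\mathcal C$ of vertex-disjoint cycles:
$$\det M_-(z)=\sum_{\mathcal C}\prod_{\Gamma\in\mathcal C}\big(-\operatorname{sign}(R_\Gamma)|R_\Gamma|^z\big),\qquad D(z):=\det(I-|R|^z)=\sum_{\mathcal C}\prod_{\Gamma\in\mathcal C}\big(-|R_\Gamma|^z\big).$$
By (a) and the Perron–Frobenius theorem, $D(\alpha_*)=0$. Also $D(s)\ne0$ for real $s>\alpha_*$.

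If $\sum k_\Gamma\log|R_\Gamma|=0$ with integers $k_\Gamma$, then $\prod R_\Gamma^{k_\Gamma}=\pm1$. Genericity forces the sign to be $+$. Kronecker's theorem therefore gives $\tau_\nu\to\infty$ with $|R_\Gamma|^{\mathrm i\tau_\nu}\to\operatorname{sign}(R_\Gamma)$ for every cycle.

It follows that $\det M_-(z+\mathrm i\tau_\nu)\to D(z)$ locally uniformly. By Hurwitz's theorem, $\det M_-$ has zeros $z_\nu+\mathrm i\tau_\nu$ with $z_\nu\to\alpha_*$. $\square$

### 7.3 Proof of Theorem 4.1

**Necessity.** Start from $\varphi_j(t)=e^{-|t|^\alpha}$ for all $j$, so that all observations are $\alpha$-stable.

If (a) fails at $z=\alpha+\mathrm i\tau$ with $\tau\ne0$, use $q^+$ from (3). One source then has $-\log|\varphi(t)|=t^\alpha(1-\epsilon\cos(\tau\log t))$ for $t>0$. It is not stable.

If (b) fails at $z=\sigma+\mathrm i\tau\notin\{\alpha,1\}$, use $q^-$. One source then has phase $\epsilon t^\sigma\cos(\tau\log t)$. This is not a linear combination of $t$ and $\omega(t)$, so that source is not stable.

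The remaining case is that (b) fails at $z=1>\alpha$. Then $Av=0$ for a real $v\ne0$. Apply Lemma 7.2 with $p'=2$ to $q_j(t)=\mathrm i\epsilon v_jt\log|t|$, for small $\epsilon$. Since
$$\sum_jq_j(A_{ij}t)=\mathrm i\epsilon t\sum_{j:A_{ij}\ne0}A_{ij}v_j\log|A_{ij}|,$$
the observations are only shifted and remain $\alpha$-stable. A source with $v_j\ne0$ is not $\alpha$-stable, because $\alpha\neq1$.

**Sufficiency.** Assume (a) and (b), and let every $Y_i$ be $\alpha$-stable. Sums over $j$ below omit the zero entries of $A$. Put $\ell_{ij}=\log|A_{ij}|$.

*Step 1: a priori bounds.* By (a), each $j$ has an $i$ with $A_{ij}\ne0$. Then $|\varphi_j(A_{ij}t)|\ge|\Phi_i(t)|=e^{-c_i|t|^\alpha}$. So $\varphi_j$ has no zeros, and we can write
$$\psi_j=-u_j+\mathrm i\theta_j,\qquad 0\le u_j(t)\le C|t|^\alpha,$$
with $u_j$ even and $\theta_j$ odd.

Write $Y_i=A_{ij}X_j+Z$ and choose $x_0$ with $P(|Z|\le x_0)\ge1/2$. By independence,
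$$P(|A_{ij}X_j|>x+x_0)\le2P(|Y_i|>x).$$
Hence $X_j\in\mathcal T_\alpha$.

*Step 2: the moduli.* The functions $U_j(s)=e^{-\alpha s}u_j(e^s)$ are bounded and continuous. By (2),
$$\sum_j|A_{ij}|^\alpha U_j(s+\ell_{ij})=c_i.$$
Taking Fourier transforms of tempered distributions gives $M_+(\alpha+\mathrm i\tau)\hat U(\tau)=0$ on $\tau\ne0$. By (a), this matrix has a smooth left inverse there. So $\hat U$ is supported at $0$, and $U$ is a bounded polynomial. It is therefore constant, and $u_j(t)=u_j(1)|t|^\alpha$.

*Step 3: a transform of the phases.* Fix $\lambda>0$ and put
$$g_j(s)=e^{-\alpha s}\big(\theta_j(\lambda e^s)-\lambda\theta_j(e^s)\big).$$
This function is continuous on $\mathbb R$. It is bounded on $(-\infty,0]$ by Lemma 7.1, applied with $1/\lambda$ at the point $\lambda e^s$ if $\lambda>1$. We assume no bound as $s\to+\infty$.

For every $\alpha$, including $\alpha=1$, the function $\omega(\lambda t)-\lambda\omega(t)$ is a multiple of $t^\alpha$. So (2) gives constants $b_i$ with
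$$\sum_j\operatorname{sign}(A_{ij})|A_{ij}|^\alpha g_j(s+\ell_{ij})=b_i\qquad(s\in\mathbb R). \tag{4}$$
The function $G(\zeta)=\int_{-\infty}^0g(s)e^{-\zeta s}ds$ is holomorphic for $\operatorname{Re}\zeta<0$. We have
$$\int_{-\infty}^0g_j(s+\ell)e^{-\zeta s}ds=e^{\zeta\ell}\Big(G_j(\zeta)+\int_0^\ell g_j(s)e^{-\zeta s}ds\Big).$$
Thus (4) becomes
$$M_-(\alpha+\zeta)\,G(\zeta)=F(\zeta)-b/\zeta, \tag{5}$$
where $F$ is entire of exponential type.

Choose $n$ rows of $M_-(\alpha+\zeta)$ whose determinant $\Delta(\zeta)$ is not identically zero. Solving these rows of (5) extends each $G_j$ to $\mathbb C$ as a quotient of entire functions of exponential type. All $m$ rows of (5) remain valid by analytic continuation.

By (b), at each $\zeta\ne0$ with $\operatorname{Re}\zeta\ge0$ some $n\times n$ minor is nonzero, so $G$ has no pole there. The pole at $0$, if any, is simple, because $|G(\zeta)|\le C/|\zeta|$ for real $\zeta<0$.

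*Step 4: $g$ is constant.* Choose a vector $v$ so that $\tilde G(\zeta)=G(\zeta)+v/\zeta$ is entire. Taking residues in (5) gives $M_-(\alpha)v=b$. Hence $\tilde g=g-v$ solves (4) with right side $0$, and its transform is $\tilde G$.

By Lindelöf's theorem, $\tilde G$ has exponential type. On the line $\operatorname{Re}\zeta=-1$ it is the Fourier transform of the $L^2$ function $\tilde g(s)e^s\mathbf 1_{s<0}$. By the Paley–Wiener theorem, $\tilde g$ vanishes on some half-line $(-\infty,s_0]$.

Write $\Delta(\zeta)=\sum_ka_ke^{\nu_k\zeta}$, with distinct reals $\nu_k$ and all $a_k\ne0$. The $n$ chosen homogeneous equations form a matrix of commuting translation operators applied to $\tilde g$. Multiplying by its adjugate gives
$$\sum_ka_k\,\tilde g_j(s+\nu_k)=0\qquad\text{for all } j,s.$$
If there is only one term, then $\tilde g=0$. Otherwise, solve for the term with the largest $\nu_k$. This expresses each value of $\tilde g_j$ through values at least a fixed distance to its left. Induction from the half-line again gives $\tilde g=0$.

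*Step 5: the phases.* Put $f(t)=\theta_j(t)-t\theta_j(1)$. Step 4 shows that $g_j(s)=g_j(0)=f(\lambda)$ for all $s$. Since $\lambda$ was arbitrary,
$$f(\lambda t)=\lambda f(t)+t^\alpha f(\lambda)\qquad(\lambda,t>0).$$
If $\alpha\ne1$, exchange $\lambda$ and $t$ and take $\lambda=2$. This gives $f(t)(2^\alpha-2)=f(2)(t^\alpha-t)$.

If $\alpha=1$, then $f(t)/t$ is continuous and turns products into sums, so it is a multiple of $\log t$.

In both cases $\theta_j$ is a linear combination of $t$ and $\omega(t)$ on $t>0$. Together with Step 2, this shows that $X_j$ is $\alpha$-stable. $\square$

### 7.4 Proof of Theorem 4.2

(a) Here $\alpha>\alpha_*$. Proposition 3.3(b) gives both conditions of Theorem 4.1.

(b) Here $\alpha<\alpha_*$. Proposition 3.3(c) gives a zero $\sigma+\mathrm i\tau$ of $\det M_-$ with $\sigma>\alpha$ and $\tau\ne0$. Each given $\varphi_j$ is an $\alpha$-base, so we may multiply it by $e^{q_j^-}$ from (3). The marginals of $Y$ do not change. One source keeps its modulus while its phase gains the term $\epsilon t^\sigma\cos(\tau\log t)$. That source is not stable. $\square$

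### 7.5 Proof of Theorem 4.3

(a) Almost surely $A$ can be normalized. The result is almost surely generic, because for each row permutation the off-diagonal entries of $R$ have a joint density.

With probability tending to one, all entries of the original matrix have modulus at most $3\sqrt{\log n}$, and at most $n^2/10$ of them have modulus below $1/10$. Put $Q=|R|^2$, taken entrywise. On this event,
$$\sqrt{Q_{ij}Q_{ji}}\ge\frac1{900\log n}$$
for at least $0.8n^2-n$ ordered pairs $(i,j)$.

Suppose $\rho(Q)<1$. Then $x=(I-Q)^{-1}\mathbf 1$ is positive and $Qx<x$. By the inequality of arithmetic and geometric means,
$$n>\sum_{i,j}Q_{ij}\frac{x_j}{x_i}\ge\sum_{i,j}\sqrt{Q_{ij}Q_{ji}}\ge\frac{0.8n^2-n}{900\log n}.$$
This is false for large $n$. So $\alpha_*\ge2$, and Theorem 4.2(b) applies to every $\alpha<2$.

(b) By Theorem 4.1, it suffices to show for each sign that, almost surely, $M_\pm(z)$ has rank $n$ throughout $\operatorname{Re}z>0$. We use induction on $n$. The case $n=1$ is clear.

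Condition on the first $n$ rows of $A$, and let $M'(z)$ be the corresponding square block. By induction, its first $n-1$ columns are independent throughout $\operatorname{Re}z>0$. Almost surely $\det M'(1)\ne0$, so $M'$ is singular at only countably many points of this half-plane. At each of them its kernel is spanned by one vector $v$.

Fix such a point $z$ and an index $k$ with $v_k\ne0$. For the last row of $M_\pm(z)$ to annihilate $v$, the number $|A_{n+1,k}|^{\operatorname{Re}z}$ must take one value determined by the other entries. This has probability zero. A countable union completes the induction. $\square$

### 7.6 Proof of Theorem 4.4

(a) Choose $s\in(\alpha_*,p)$ with $\lfloor s\rfloor=\lfloor\alpha_*\rfloor$. The sources have finite absolute moments of order $s$. So near $0$ their cfs, and hence their log-cfs, are polynomials of degree at most $\lfloor s\rfloor$ up to an error $O(|t|^s)$.

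Let $d_j$ be the difference of the $j$th log-cfs of two source vectors with the same marginals. Then
$$\sum_jd_j(A_{ij}t)=0,\qquad d_j(t)=\sum_{1\le k\le\alpha_*}c_{jk}t^k+O(|t|^s).$$
Comparing coefficients gives $\sum_jA_{ij}^kc_{jk}=0$ for all $i$, so every $c_{jk}$ vanishes. By continuity, $|d_j(u)|\le C|u|^s$ on each bounded interval.

Fix $t$ and iterate the identity $d_j(t)=-\sum_{k\ne j}d_k(A_{jk}t)$ a total of $l$ times. The weights $A_w$ are bounded, so
$$|d_j(t)|\le\sum_{|w|=l}|d_{e(w)}(A_wt)|\le C_t\sum_{|w|=l}|R_w|^s .$$
The right side tends to $0$ as $l\to\infty$, by Proposition 3.3(a).

(b) Proposition 3.3(c) gives a zero of $\det M_-$ with real part greater than $p$. Let $\varphi_0$ be the Student $p$-base. Compare sources with cfs $\varphi_0$ and sources with cfs $\varphi_0e^{q_j^-}$. By Lemma 7.2 both belong to the class. Their laws differ, and by (3) they give the same marginals. $\square$

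### 7.7 Proof of Theorem 4.5

Constants do not depend on $N$, on $t\in[-T,T]$, or on the sources. We may assume that $N$ is large.

**Upper bound.** The error is always at most $2$, which settles $\alpha\le\alpha_*$. Otherwise fix $s$ with $\alpha_*<s<\alpha$ and $s\ge\alpha/2$. By Proposition 3.3(a),
$$|W|\le\sum_w(|A_wt|/\eta)^s\le CN^{s/\alpha},\qquad |B|\le1+n|W|\le CN^{s/\alpha}. \tag{6}$$
Repeated substitution in (2) gives the finite identity
$$\psi_j(t)=\sum_{w\in W}(-1)^{|w|}\Psi_{e(w)}(A_wt)+\sum_{w\in B}(-1)^{|w|}\psi_{e(w)}(A_wt).$$
Hence the product in step 3 of the algorithm equals
$$\varphi_j(t)\,e^{\xi}\prod_{w\in W}(1+\delta_w)^{(-1)^{|w|}},$$
where
$$\delta_w=\frac{\hat\Phi_{e(w)}(A_wt)}{\Phi_{e(w)}(A_wt)}-1,\qquad \xi=\sum_{w\in B}(-1)^{|w|}\big(A_wt\,\hat\mu_{e(w)}-\psi_{e(w)}(A_wt)\big).$$
Let $S=|\xi|+\sum_{w\in W}|\delta_w|$. If $S\le1/2$, the error is at most $e^{2S}-1\le4S$, since projection onto the disc does not increase it. If $S>1/2$, the error is at most $2\le4S$. It remains to bound $ES$.

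A union bound gives $Y_i\in\mathcal T_\alpha(C)$. By Lemma 7.1,
$$E|\hat\Phi_i(u)-\Phi_i(u)|\le N^{-1/2}\big(1-|\Phi_i(u)|^2\big)^{1/2}\le CN^{-1/2}|u|^{\alpha/2}. \tag{7}$$
The frequencies $A_wt$ are bounded, so the denominators in $\delta_w$ are bounded away from zero. Since $|A_wt|>\eta$ on $W$ and $s\ge\alpha/2$,
$$\sum_{w\in W}E|\delta_w|\le CN^{-1/2}\eta^{\alpha/2-s}\sum_w|A_wt|^s\le CN^{-1+s/\alpha}.$$

Next let $\Lambda=\max_{i,k}|A_{ik}|\ge1$ and $\mu_k=\psi_k(\Lambda\eta)/(\Lambda\eta)$. Since $\eta^\alpha=1/N$, Lemma 7.1 gives
$$\psi_k(u)=u\mu_k+O(1/N)\qquad(|u|\le\Lambda\eta).$$
By (2) and the same lemma,
$$\Phi_i(\eta)-1=\Psi_i(\eta)+O(1/N)=\eta(A\mu)_i+O(1/N).$$
At $u=\eta$, the bound (7) is also $O(1/N)$. Thus $\eta\,E|\hat\mu_k-\mu_k|\le C/N$.

On $B$ we have $|A_wt|\le\eta$, so each term of $\xi$ has expected modulus at most $C/N$. By (6), $E|\xi|\le CN^{-1+s/\alpha}$.

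The risk is therefore at most $CN^{-1+s/\alpha}$. Take $s=\alpha/2$ if $\alpha>2\alpha_*$, and let $s\downarrow\alpha_*$ otherwise. This proves (a).

**Lower bound.** Under the null hypothesis all sources have cf $\varphi_0(t)=e^{-c_0|t|^\alpha}$. Take $c_0>0$ small. Then these sources, and all their purely imaginary perturbations given by Lemma 7.2, belong to $\mathcal P_\alpha(L)$. Under the null, $Y_i$ has cf $e^{-c_i|t|^\alpha}$ with $c_i>0$, and its density is at least $c(1+|x|)^{-1-\alpha}$.

Let $h_1,\dots,h_n$ be smooth real functions on $(0,\infty)$ with these properties:

- each $h_j$ vanishes near $0$, and $|u^lh_j^{(l)}(u)|\le Cu^\alpha$ for $0\le l\le3$;
- each sum $\sum_{j:A_{ij}\ne0}\operatorname{sign}(A_{ij})h_j(|A_{ij}|u)$ has compact support in $(0,\infty)$.

For $0<\eta\le1$, put
$$q_j(t)=\mathrm i\epsilon\,\eta^\alpha\operatorname{sign}(t)\,h_j(|t|/\eta).$$
Then $|t^lq_j^{(l)}(t)|\le C\epsilon t^\alpha$ for $t>0$, uniformly in $\eta$. So there is $\epsilon_1>0$ such that the cfs $\varphi_0e^{q_j}$ define an alternative in $\mathcal P_\alpha(L)$ whenever $\epsilon\le\epsilon_1$.

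The resulting change in $\Phi_i$ is supported on $c\eta\le|t|\le C\eta$. Its $l$th derivative is $O(\epsilon\eta^{\alpha-l})$ for $l\le2$. By Fourier inversion and two integrations by parts, the density of $Y_i$ changes by at most $C\epsilon\eta^{1+\alpha}(1+\eta|x|)^{-2}$. The $\chi^2$ divergence from the null is therefore at most
$$C\epsilon^2\eta^{2+2\alpha}\int\frac{(1+|x|)^{1+\alpha}}{(1+\eta|x|)^4}\,dx\le C\epsilon^2\eta^\alpha ,$$
where we used $\alpha<2$. The Kullback–Leibler divergence of the full data is thus at most $CN\epsilon^2\eta^\alpha$. Whenever this stays bounded, the two-point bound gives
$$\mathcal R_N\ge c\max_j|e^{q_j(T)}-1|. \tag{8}$$

First take $\eta=1$ and $\epsilon=\epsilon_1N^{-1/2}$. Let each $h_j$ be a compactly supported bump with $h_j(T)=1$. Then (8) gives $\mathcal R_N\ge cN^{-1/2}$.

Next suppose $M_-(z)v=0$, with $z=\sigma+\mathrm i\tau$, $0<\sigma<\alpha$ and $\max_j|v_j|=1$. Take
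$$\eta=N^{-1/\alpha},\qquad\epsilon=\epsilon_1,\qquad h_j(u)=\chi(u)\operatorname{Re}(v_ju^z).$$
The first property holds because $\sigma<\alpha$. The second holds because $M_-(z)v=0$. Multiply $v$ by a unimodular number so that $v_j(T/\eta)^{\mathrm i\tau}=1$ for some $j$. The constants above are uniform in this choice. For large $N$ we get $|q_j(T)|=\epsilon_1T^\sigma\eta^{\alpha-\sigma}$, and (8) gives
$$\mathcal R_N\ge cN^{-(1-\sigma/\alpha)}.$$

Finally, suppose $\det M_-$ has a zero with $\sigma\ge\alpha$. Then $q^-$ from (3) gives an alternative with the same law of the data and a different cf on $[-T,T]$. So $\mathcal R_N\ge c$.

If $\alpha_*=0$, the first of these three bounds proves (b). If $\alpha_*>0$ and $A$ is generic, Proposition 3.3(c) supplies zeros with $\sigma$ arbitrarily close to $\alpha_*$. The three bounds then give $\mathcal R_N\ge N^{-r-o(1)}$, and $\mathcal R_N\ge c$ when $\alpha<\alpha_*$. $\square$

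### 7.8 Synthetic examples

For $0<|a|,|b|<1$, the matrix
$$A=\begin{pmatrix}1&a&b\\1&1&0\\1&0&1\end{pmatrix}$$
is normalized, with cycle weights $a$ and $b$. Its critical exponent solves $|a|^{\alpha_*}+|b|^{\alpha_*}=1$, and
$$\det M_+(z)=1-|a|^z-|b|^z,\qquad\det M_-(z)=1-\operatorname{sign}(a)|a|^z-\operatorname{sign}(b)|b|^z .$$

*The opening example.* Up to scaling a row, (1) is the case $a=3/5$, $b=4/5$. Here $\alpha_*=2$, and $M_-(2)$ annihilates $(1,-1,-1)$. The perturbation (3) gives the sources in the introduction. This matrix is not $\alpha$-rigid for any $\alpha<2$.

*The critical case.* Let $a,b>0$ and $a+b=1$. Then $A$ is generic and $\alpha_*=1$. The determinants vanish at $1+\mathrm i\tau$ exactly when $a^{\mathrm i\tau}=b^{\mathrm i\tau}=1$. By Theorem 4.1, $A$ is $1$-rigid if and only if $\log a/\log b$ is irrational.

*A non-generic matrix.* Let $a=1/2$ and $b=-1/2$. Again $\alpha_*=1$, but now $\det M_-\equiv1$ and $\det M_+(z)=1-2^{1-z}$. By Theorem 4.1, $A$ is $\alpha$-rigid for every $\alpha\in(0,2)$ except $\alpha=1$. In particular it is rigid below its critical exponent, so Theorem 4.2(b) needs the genericity assumption.
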